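\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Lap}{\mathcal{L}}

\begin{document}
\title{A Short Convergence Proof for a Corrected Event-Triggered Network Connection Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Griffioen, Romagnoli, Krogh, and Sinopoli proposed a protocol that lets the agents of a decentralized control system go offline. Their main theorem asserts that, under three matrix inequalities and a bound on the initial estimation error, the state converges to an ellipsoid. We show by a scalar example with three agents that this theorem is false as printed, because its trigger threshold need not bound the estimation error. We correct the threshold and give a short, elementary proof of convergence with no other change to the hypotheses. The same proof covers the printed threshold on every trajectory along which it does bound the error. In both cases the state enters the ellipsoid in finite time and eventually stays there. Like the original statement, these results concern attack-free trajectories with finitely many network changes in each bounded time interval.
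\end{abstract}

\section{Introduction}
The agents of a cyber-physical system use a network to share what they measure, and the same network exposes them to attack. An agent can shorten its exposure by going offline, but its estimate of the state may then deteriorate. A connection protocol must bring agents back online in time to keep the plant stable.

Event-triggered control, surveyed in \cite{heemels}, usually decides when to transmit. Griffioen, Romagnoli, Krogh, and Sinopoli \cite{source} use it to decide when to be connected at all. Their main result \cite[Theorem~2]{source} asserts that the state converges to an ellipsoid despite bounded disturbances. The argument passes through five lemmas on quadratic boundedness \cite{brockman} and an auxiliary theorem. The closest later work, by Wei, Cheng, Clark, and Sinopoli \cite{wei1,wei2}, keeps the plant and observer but proves safety for different protocols, which hold the estimation error below a fixed level at all times. We know of no other proof, and no correction, of \cite[Theorem~2]{source}.

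That theorem cannot be proved as printed, because it is false. Relative to \cite{source}, this article contributes the following.
\begin{enumerate}
\item We prove the theorem after one correction: a maximum with $1$ in the threshold is taken at every network change, instead of only once. The plants, graphs, disturbances, matrix inequalities, and design function $f$ remain as general as in \cite{source}.
\item The proof uses three scalar inequalities and the gap between the threshold and the error. It needs no invariance lemma and no decomposition of the error. It also proves the printed theorem on all trajectories that satisfy the error bound asserted in \cite[(38)]{source}.
\item We give a counterexample to the printed theorem that works for every $f$.
\end{enumerate}

Several ingredients are known. The model, the matrix inequalities, and the use of the trigger to bound the derivative of a Lyapunov function come from \cite{source}. Reading a linear matrix inequality (LMI) as a scalar differential inequality is standard \cite{boyd}, and is done for this observer in \cite{wei1,wei2}. The corrected threshold is the exponential of a Skorokhod reflection \cite{skorokhod}; Liu \cite[Sec.~4.2]{liu} uses such a running minimum for systems with unstable modes. Adding an integrated slack to a Lyapunov function is familiar from dynamic triggering \cite{girard}, and Step~3 of our proof follows the usual proof of Barbalat's lemma \cite{khalil}.

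Section II sets up the plant and the observers. Section III states and proves the corrected theorem. Section IV gives the counterexample, and Section V concludes.

\section{Problem Formulation}

\subsection{Preliminaries}
There are $N\geq2$ agents on a connected undirected graph with Laplacian $\bar\Lap$. An edge is active when both of its endpoints are online. The active graph has adjacency entries $a_{ij}(t)$ and Laplacian $\Lap(t)$, so $\Lap(t)=\bar\Lap$ exactly when all agents are online.

Following \cite{source}, we consider trajectories on $[0,\infty)$ for which $\Lap(t)$ is constant on successive intervals $[\bar t_k,\bar t_{k+1})$ covering $[0,\infty)$, with $\bar t_0=0$. The last interval may be unbounded. Differential inequalities are understood almost everywhere. We use the following consequence of an integrating factor: for a constant $b>0$,
\begin{equation}\label{filter}
\dot u\leq-bu+r(t)\quad\Longrightarrow\quad
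\limsup_{t\to\infty}u\leq\frac1b\limsup_{t\to\infty}r .
\end{equation}

\subsection{System Model}
The state $x\in\mathbb R^n$ and the measurement $y_i$ of agent $i$ satisfy
\begin{equation}
\dot x=Ax+\sum_{i=1}^NB_iu_i+w,\qquad y_i=C_ix+v_i .
\end{equation}
The vector $v$ stacks the $v_i$, and $\Gamma_i$ is the selection matrix with $v_i=\Gamma_iv$. The disturbances are measurable and obey $w^TQw\leq1$ and $v^TRv\leq1$, where $Q,R\succ0$.

\subsection{State Estimation}
Let $A_{bk}\triangleq A+\sum_iB_iK_i$. Agent $i$ applies $u_i=K_i\hat x_i$, where
\begin{equation}
\dot{\hat x}_i=A_{bk}\hat x_i+\bar L_i(y_i-C_i\hat x_i)
+\eta\sum_{j=1}^Na_{ij}(t)(\hat x_j-\hat x_i),\qquad\eta\geq0 .
\end{equation}
The gain $\bar L_i$ equals $NL_i$ if agent $i$ has an active edge, and $\hat L_i$ otherwise. Here $A-\sum_iL_iC_i$ is Hurwitz, and $\hat L_i$ stabilizes the observable part of $(A,C_i)$.

\subsection{Problem Formulation}
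Stacking the errors $e_i\triangleq x-\hat x_i$ gives
\begin{equation}\label{loop}
\dot x=A_{bk}x-Ee+w,\qquad
\dot e=A_e(\Lap)e+\mathcal Iw-J(\Lap)v,
\end{equation}
where $E\triangleq[B_1K_1\ \cdots\ B_NK_N]$, $\mathcal I\triangleq[I_n\ \cdots\ I_n]^T$, $J\triangleq\operatorname{diag}(\bar L_1,\dots,\bar L_N)$, and
\[
A_e\triangleq I_N\otimes A_{bk}-J\operatorname{diag}(C_1,\dots,C_N)-\mathcal IE-\eta\,\Lap\otimes I_n .
\]
Given $P,\bar P\succ0$, write $V(t)\triangleq x^TPx$ and $V_e(t)\triangleq e^T\bar Pe$. The goal is convergence of $x(t)$ to $\mathcal E_x\triangleq\{x:x^TPx\leq1\}$.

\section{Network Connection Protocol}

\subsection{Stability Conditions}
For an active graph $\Lap$, define
\[
\Phi(\Lap,\gamma,\alpha)\triangleq
\begin{bmatrix}
(\gamma-2\alpha)\bar P-A_e^T\bar P-\bar PA_e&-\bar P\mathcal I&\bar PJ\\
-\mathcal I^T\bar P&\alpha Q&0\\
J^T\bar P&0&\alpha R
\end{bmatrix}.
\]
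The LMIs assumed in \cite[Theorem~2]{source} are
\begin{gather}
\begin{bmatrix}
-2\alpha_1P-A_{bk}^TP-PA_{bk}&PE&-P\\
E^TP&\alpha_1\bar P&0\\
-P&0&\alpha_1Q
\end{bmatrix}\succ0\quad\text{for some }\alpha_1\geq0,\label{lmi1}\\
\begin{bmatrix}
-A_{bk}^TP-PA_{bk}-C_i^TY_iC_i&PE&-P&-C_i^TY_i\Gamma_i\\
E^TP&\bar P&0&0\\
-P&0&Q&0\\
-\Gamma_i^TY_iC_i&0&0&R-\Gamma_i^TY_i\Gamma_i
\end{bmatrix}\succeq0\quad\text{for all }i,\label{lmi2}\\
\Phi(\bar\Lap,\bar\gamma,\alpha_3)\succ0\quad\text{for some }\bar\gamma\leq0,\ \alpha_3\geq0,\label{lmi3}
\end{gather}
where $Y_i\succ0$. These are (19), (28), and (26) of \cite{source}. The last is written there after an invertible change of the coordinates of $e$, which does not affect definiteness.

Each active graph is assigned the rate
\begin{equation}\label{rate}
\gamma(\Lap)\triangleq\inf\{\gamma:\Phi(\Lap,\gamma,\alpha)\succ0\text{ for some }\alpha\geq0\}.
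\end{equation}
This is \cite[(33)]{source}, with an infimum because the constraint is strict. By \eqref{lmi3}, $\gamma(\bar\Lap)\leq0$. Lemma~\ref{scalar} contains everything else that we need from the LMIs.

\begin{lemma}\label{scalar}
Assume \eqref{lmi1} and \eqref{lmi2}. The rates \eqref{rate} are finite, and there are constants $\varepsilon>0$ and $\alpha(\Lap)>0$ such that, along \eqref{loop},
\begin{align}
\dot V&\leq-(2\alpha_1+\varepsilon)V+\alpha_1(V_e+1),\label{s1}\\
\dot V&\leq2+V_e-y_i^TY_iy_i\quad\text{for all }i,\label{s2}\\
\dot V_e&\leq(\gamma-2\alpha)V_e+2\alpha,\label{s3}
\end{align}
where $\gamma=\gamma(\Lap(t))$ and $\alpha=\alpha(\Lap(t))$.
\end{lemma}
\begin{proof}
The constraint in \eqref{rate} holds for $\alpha=1$ and large $\gamma$. Its first diagonal block bounds $\gamma-2\alpha$ from below. Hence the infimum is finite, and $\alpha$ is bounded along a minimizing sequence. A limit point gives $\Phi(\Lap,\gamma(\Lap),\alpha(\Lap))\succeq0$. Here $\alpha(\Lap)>0$, since a zero middle diagonal block would force $\bar P\mathcal I=0$.

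Evaluate the quadratic forms of \eqref{lmi1}, \eqref{lmi2}, and this last matrix at $(x,e,w)$, $(x,e,w,v)$, and $(e,w,v)$, respectively. The values are
\begin{gather*}
-\dot V-2\alpha_1V+\alpha_1(V_e+w^TQw),\qquad
-\dot V-y_i^TY_iy_i+V_e+w^TQw+v^TRv,\\
-\dot V_e+(\gamma-2\alpha)V_e+\alpha(w^TQw+v^TRv).
\end{gather*}
All three are nonnegative. Since \eqref{lmi1} is strict, the first is at least $\varepsilon V$ for a fixed $\varepsilon>0$. The disturbance bounds finish the proof.
\end{proof}

\subsection{Triggering Conditions}
Given a threshold $M(t)$ and a function $f(t)\leq0$, let $g_i\triangleq2+M-y_i^TY_iy_i$. The protocol of \cite{source} has two rules.
\begin{itemize}
\item[(R1)] Agent $i$ is online whenever $g_i(t)\geq0$.
\item[(R2)] If agent $i$ and all of its neighbors are online, it may go offline at time $t$ only if $\int_0^tg_i\leq f(t)$.\footnote{In \cite[(34)]{source} we take the interval index in the integrand to follow the integration variable, as the proof and the discrete time version in that paper do. Section IV does not depend on this reading.}
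\end{itemize}
With $G(t)\triangleq\int_0^t\gamma(\Lap(s))\,ds$, the printed threshold and the corrected one are
\begin{equation}\label{thresholds}
M_0(t)\triangleq\max\{1,\exp G(t)\},\qquad
M_*(t)\triangleq\exp\Big(G(t)-\min_{0\leq s\leq t}G(s)\Big).
\end{equation}
Equivalently, $M_*(0)=1$ and
\[
M_*(t)=\max\big\{1,\ M_*(\bar t_k)\exp\big(\gamma(\Lap(\bar t_k))(t-\bar t_k)\big)\big\},
\qquad\bar t_k\leq t\leq\bar t_{k+1}.
\]
Both thresholds are locally Lipschitz, are at least $1$, and satisfy $\dot M=\gamma M$ wherever $M>1$. Since a running minimum is nonincreasing, $M_*$ also satisfies $\dot M_*\geq\gamma M_*$ on all of $[0,\infty)$.

Theorem~2 of \cite{source} asserts convergence to $\mathcal E_x$ under \eqref{lmi1}--\eqref{lmi3} when $V_e(0)\leq1$, $M=M_0$, and $f\leq0$ is strictly decreasing. The corrected statement is as follows.

\begin{theorem}\label{main}
Assume \eqref{lmi1}--\eqref{lmi3} and $V_e(0)\leq1$, and let $f\leq0$ be arbitrary. Consider a trajectory as in Section II that obeys (R1) and (R2), where either
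\begin{enumerate}
\item[(a)] $M=M_*$, or
\item[(b)] $M=M_0$, and $V_e\leq M_0$ along the trajectory.
\end{enumerate}
Then $\limsup_{t\to\infty}V(t)<1$. In particular, $x(t)\in\mathcal E_x$ for all sufficiently large $t$.
\end{theorem}
\begin{proof}
Let $D\triangleq M-V_e$. Wherever $\dot M\geq\gamma M$, subtracting \eqref{s3} gives
\begin{equation}\label{gap}
\dot D\geq(\gamma-2\alpha)D+2\alpha(M-1).
\end{equation}

\emph{Step 1: $D\geq0$.} In case (b) this is assumed. In case (a), \eqref{gap} gives $\dot D\geq(\gamma-2\alpha)D$ on $[0,\infty)$, and $D(0)\geq0$.

\emph{Step 2: If some agent is offline at time $t$, then $\int_0^tD\leq V(0)$.} Put $U(t)\triangleq V(t)+\int_0^tD$. By \eqref{s2}, $\dot U\leq g_i$ for every $i$. Let $s\leq t$ be the end of the last period in which all agents were online, or $s=0$ if there was none. At each time in $(s,t)$ some $g_i$ is negative by (R1), so $U(t)\leq U(s)$. If $s>0$, some agent $i$ left the full network at time $s$, and (R2) gives $U(s)-U(0)\leq\int_0^sg_i\leq0$. Hence $\int_0^tD\leq U(t)\leq U(0)=V(0)$.

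\emph{Step 3: $\limsup V_e\leq1$.} If all agents are online from some time on, this follows from \eqref{s3}, $\gamma(\bar\Lap)\leq0$, and \eqref{filter}. Otherwise Steps 1 and 2 give $\int_0^\infty D<\infty$. There are finitely many active graphs, so we can choose $a,c>0$ with $2\alpha\geq a$ and $\gamma-2\alpha\geq-c$ for all of them.

Fix $\tau>0$ and suppose that $M(t)\geq\exp(2c\tau)$. Since $\dot M\geq-cM$ while $M>1$, we have $M\geq\exp(c\tau)\geq1+c\tau$ on $[t,t+\tau]$. There \eqref{gap} gives $\dot D\geq-cD+ac\tau$, and so
\[
D(t+r)\geq a\tau\big(1-\exp(-cr)\big),\qquad0\leq r\leq\tau .
\]
Thus $\int_t^{t+\tau}D$ is at least a positive constant independent of $t$, which is impossible for large $t$. As $\tau$ was arbitrary, $\limsup V_e\leq\limsup M\leq1$.

Finally, \eqref{s1} and \eqref{filter} give $\limsup V\leq2\alpha_1/(2\alpha_1+\varepsilon)<1$.
\end{proof}

The proof is short because it keeps the multiplier $\alpha$ in \eqref{s3}. Quadratic boundedness retains only the implication $V_e\geq1\Rightarrow\dot V_e\leq\gamma V_e$, and so loses the last term of \eqref{gap}. That term is what handles a bounded $f$, for which the estimate $V(t)-V(0)<f(t)$ used in \cite{source} would not by itself give convergence.

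\begin{remark}
The condition in (b) is asserted for all trajectories in \cite[(38)]{source}. It does hold if $G\geq0$ at all times, since then $M_0=M_*$. It also holds if $w$ and $v$ vanish, since the proof of Lemma~\ref{scalar} then gives $\dot V_e\leq\gamma V_e$. The printed theorem is therefore true in both situations.
\end{remark}

\begin{remark}
An agent that does not know $\Lap(t)$ may use upper bounds on the rates, as proposed in \cite{source}. This can only increase $M_*(t)=\max_{0\leq s\leq t}\exp\int_s^t\gamma$. An agent that obeys the rules for a larger threshold also obeys them for $M_*$, so case (a) still applies.
\end{remark}

\section{Counterexample}
The step from (36) to (37) in \cite{source} multiplies decay estimates over successive intervals, although they are valid only while $V_e\geq1$. When the error is already small, $G$ can keep falling without any matching fall in $V_e$. The threshold $M_0$ then stays at $1$ during a later growth of the error. Theorem~\ref{counter} shows that this can prevent convergence.

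\begin{theorem}\label{counter}
There is a system with $n=1$ and $N=3$ that satisfies \eqref{lmi1}--\eqref{lmi3}, and a trajectory with $e(0)=0$ that obeys (R1) and (R2) for $M=M_0$ and every $f$, such that $V(t)>2$ for all $t\geq0$. On this trajectory each agent $i$ is online exactly when $g_i\geq0$.
\end{theorem}
\begin{proof}
Take the complete graph on three agents, $\lambda=3\times10^6$, and
\begin{gather*}
A=-3,\quad B_i=C_i=1,\quad(K_1,K_2,K_3)=(2,0,0),\quad\eta=\lambda,\\
(\hat L_1,\hat L_2,\hat L_3)=(27,\lambda,\lambda),\quad(3L_1,3L_2,3L_3)=(0,\lambda,\lambda),\\
Q=16,\quad R=\operatorname{diag}(1,\lambda^2,\lambda^2),\quad P=2,\quad\bar P=64I_3,\quad
(Y_1,Y_2,Y_3)=(\tfrac34,\tfrac34,3).
\end{gather*}
Then $A_{bk}=-1$ and $E=[2\ 0\ 0]$. The numbers $A-\sum_iL_i$ and $A-\hat L_i$ are negative, as required.

\emph{The LMIs.} For $\alpha_1=\frac12$, the Schur complement of the last two blocks in \eqref{lmi1} is $2-\frac{16}{32}-\frac48=1>0$. The quadratic form of \eqref{lmi2} is
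\[
4x^2+(8xe_1+64\|e\|^2)+(16w^2-4xw)+v^TRv-Y_i(x+v_i)^2 .
\]
Each of the first two brackets is at least $-x^2/4$. By the Cauchy--Schwarz inequality,
\[
(x+v_i)^2\leq\big(\tfrac27+R_{ii}^{-1}\big)\big(\tfrac72x^2+R_{ii}v_i^2\big).
\]
Since $Y_i(\frac27+R_{ii}^{-1})\leq1$ for each $i$, \eqref{lmi2} holds.

Next, $A_e=-I_3-J-\mathcal IE-\lambda\Lap$. By a Schur complement, $\Phi(\Lap,\gamma,1)\succ0$ is equivalent to
\[
\gamma I_3\succ-2(J+\lambda\Lap)
+\big[-\mathcal IE-E^T\mathcal I^T+4\mathcal I\mathcal I^T+64JR^{-1}J\big].
\]
The bracket has norm at most $4\sqrt3+12+64\cdot27^2<\beta\triangleq5\times10^4$. As $J+\lambda\Lap\succeq0$, every graph has $\gamma(\Lap)\leq\beta$. If the edge $\{1,2\}$ is active, then
\[
z^T(J+\lambda\Lap)z\geq\lambda\big((z_1-z_2)^2+z_2^2+z_3^2\big)\geq\tfrac\lambda3\|z\|^2=20\beta\|z\|^2 .
\]
For such graphs $\Phi(\Lap,-39\beta,1)\succ0$, so $\gamma(\Lap)\leq-39\beta$. In particular, \eqref{lmi3} holds.

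\emph{The trajectory.} We prescribe a connection schedule, and check afterwards that it is the one the rules produce. Call the intervals $[k,k+\frac1{30})$, $k=0,1,\dots$, pulses. Agent 1 is online exactly during pulses, agent 2 is always online, and agent 3 is never online. Let $w=v_2=v_3=0$, and let $v_1=-1$ during pulses and $v_1=1$ otherwise. Start from $x(0)=1.8$ and $e(0)=0$.

Each pulse lowers $G$ by at least $39\beta/30$, and $G$ rises by at most $29\beta/30$ before the next pulse. Hence $G\leq0$ and $M_0\equiv1$.

With $z\triangleq-e$, \eqref{loop} gives $\dot x=-x+2z_1$ and
\[
\begin{array}{lll}
\dot z_1=-(3+\lambda)z_1+\lambda z_2,&\dot z_2=(\lambda-2)z_1-(1+2\lambda)z_2&\text{during pulses},\\[2pt]
\dot z_1=-30z_1+27,&\dot z_2=-2z_1-(1+\lambda)z_2&\text{otherwise}.
\end{array}
\]
Both vector fields point strictly into the square $|z_1|,|z_2|\leq1$ along its boundary. Therefore $|z_1|\leq1$, and so $x\leq2$.

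The quantity $d\triangleq0.9-z_1$ is at most $1.9$ and satisfies $\dot d=-30d$ between pulses. Hence $\int_k^{k+1}\max(d,0)\leq\frac{1.9}{30}+\frac{1.9}{30}<\frac2{15}$. Summing over the current period and the earlier ones,
\[
1.8-x(t)=2\int_0^t\exp(s-t)\,d(s)\,ds
\leq\frac4{15}\Big(1+\sum_{j=0}^\infty\exp(-j)\Big)<0.8 .
\]
Thus $1<x\leq2$, and $V=2x^2>2$ at all times.

\emph{The rules.} Since $M_0\equiv1$, the condition $g_i\geq0$ reads $Y_iy_i^2\leq3$. For agent 1 we have $\frac34(x-1)^2\leq3$ during pulses and $\frac34(x+1)^2>3$ otherwise. For agent 2 we always have $\frac34x^2\leq3$, and for agent 3 we always have $3x^2>3$. So each agent is online exactly when $g_i\geq0$. Rule (R2) never applies, because agent 3 is always offline and is a neighbor of both other agents.
\end{proof}

\section{Conclusion}
The convergence theorem of \cite{source} fails as printed. With the threshold $M_*$ in place of $M_0$, it holds under its original hypotheses, and the proof reduces to following the gap $M-V_e$. As in \cite{source}, the result concerns attack-free trajectories whose switching times do not accumulate. We have not shown that the protocol excludes such accumulation, and we have not treated its discrete time version.

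\end{document}
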